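# Minimax-optimal Accuracy of Differentially-private Distributed Nash Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private algorithms for distributed Nash equilibrium (NE) seeking typically reach only a neighborhood of the NE. This work determines how small that neighborhood can be. Consider $n$ agents whose game mapping is $L$-Lipschitz and restricted $\mu$-strongly monotone, let $\kappa=L/\mu$, and call two costs adjacent if their gradients differ by at most $\Delta$. We prove that, for large $n$, the minimax mean squared error under $(\epsilon,\delta)$-differential privacy of all messages has order
$$\min\{\kappa,\ \ln(1/\delta)\}\cdot\frac{n\Delta^2}{\mu^2\epsilon^2}.$$
Pure privacy therefore costs a full factor of the condition number. The lower bound covers every protocol that makes subexponentially many gradient, cost or best-response evaluations, whatever its noise, compressor, network or number of rounds. A compressed extragradient algorithm attains the bound at a linear rate on any strongly connected digraph.

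## I. INTRODUCTION

Agents in a networked game compute an NE by exchanging messages, and these messages expose their cost functions to an eavesdropper. Differential privacy limits this exposure at the expense of accuracy. A designer needs to know how much of the lost accuracy is due to the algorithm and how much is due to privacy itself.

Existing results analyze particular algorithms. Ye et al. [2] perturb the messages in aggregative games with Laplacian noise. Wang and Başar [3] treat general games with diminishing stepsizes, and Huo et al. [4] obtain privacy from the randomness of a compressor. Chen et al. [1] combine noise with difference compression and prove linear convergence to a neighborhood of the NE in restricted strongly monotone games. For a fixed privacy budget, their error bound grows quadratically with the number of iterations. None of these works shows that its error is unavoidable.

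The closest negative results concern optimization. Nozari et al. [5] rule out message perturbation of asymptotically stable dynamics. Acharya et al. [6] and Menart and Nikolov [7] bound from below the number of calls to a private or information-limited gradient oracle. These results leave open what a better protocol with much more time could achieve. Reductions from private mean estimation give the order $n\Delta^2/(\mu^2\epsilon^2)$, and no family of quadratic games can give more (Remark 3).

This paper shows that the true error is larger and finds its order. The contributions are the following.

- We prove a lower bound of order $\min\{\kappa,\ln(1/\delta)\}\,n\Delta^2/(\mu^2\epsilon^2)$ for the game class of [1] (Theorem 3). Agents may query their costs at secret points, correlate their noise over time, exchange real numbers and keep their final actions secret. To our knowledge, this is the first bound showing that the condition number limits the accuracy of private NE seeking, and not only its speed.
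- We give a matching algorithm whose error floor depends on neither the horizon nor the graph (Theorems 1 and 2). On average, each agent generates $O(\log 2\kappa)$ bits per iteration.
- Together, these results separate pure from approximate privacy by an unbounded factor. They also show that the better of Laplacian and Gaussian noise is optimal up to a constant (Corollary 1).

The algorithm combines known tools: stochastic extragradient [8], geometric allocation of the privacy budget [9], and difference compression [1]. The main contribution is the lower bound. It borrows hidden chains and walls from oracle complexity [10], [11], [7], and imitating agents from [12]. From the privacy literature it borrows pointer chasing [13], the product form of transcripts [14], and group-privacy arguments [15], [16]. The new ingredient is a game in which two teams must exchange $\Omega(\kappa)$ vectors of $\Omega(n)$ bits each, although the private part of every gradient is uniformly small.

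*Notations:* $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the maximum norm. $\mathrm{Lap}(\theta)$ is the Laplace distribution with scale $\theta$. The map $\mathrm{sat}$ clips each coordinate to $[-1,1]$. For $a<b$, the ramp $R_{a,b}$ equals $0$ below $a$, equals $1$ above $b$, and is linear in between. We set $\ln(1/0)=\infty$ and $\ln^+=\max\{\ln,0\}$. All constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Network Model

There are $n\ge2$ agents on a known strongly connected digraph $G$. Agent $i$ has an action $x_i\in\mathbb R$ and a cost $J_i(x_i,x_{-i})$, which it accesses through an oracle. A call at $\mathbf x\in\mathbb R^n$ returns the whole function $J_i(\cdot,x_{-i})$, and hence the cost, the best response and the gradient $F_i(\mathbf x)=\nabla_iJ_i(\mathbf x)$. Our algorithm uses only the gradient.

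**Definition 1 (Protocol).** A protocol runs for an arbitrary finite number of slots. In each slot, a prescribed agent may call its oracle and then sends a message from a standard Borel space. At the end, agent $i$ chooses an action $\hat x_i$, which need not be transmitted. The agents have independent private random seeds. Each choice of an agent is a measurable function of its seed, its oracle answers and all earlier messages. We write $Q\ge1$ for a bound on the number of oracle calls per agent.

Letting every agent hear every message only strengthens a lower bound. As in [1], the agents share no secret keys.

### B. Compressor

We use stochastic rounding: $\mathcal C(t)=\lfloor t\rfloor+1$ with probability $t-\lfloor t\rfloor$, and $\mathcal C(t)=\lfloor t\rfloor$ otherwise. It is unbiased and has variance at most $1/4$. The Elias gamma code with a sign bit represents an integer $m$ by at most $2\log_2(1+|m|)+2$ bits.

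### C. Differential Privacy

**Definition 2 (Adjacency, as in [17], [18]).** Two games are adjacent if they differ only in the cost of one agent $i$, and that agent's two gradients differ by at most $\Delta$ at every $\mathbf x$.

**Definition 3 (Differential privacy).** Let $\mathcal O$ be the sequence of all messages. A protocol is $(\epsilon,\delta)$-differentially private (DP) on a class of games if
$$P_\Gamma\{\mathcal O\in B\}\le e^\epsilon P_{\Gamma'}\{\mathcal O\in B\}+\delta$$
for all adjacent $\Gamma,\Gamma'$ in the class and all measurable $B$.

Throughout, $0<\epsilon\le1$ and $0\le\delta\le(\epsilon/n)^2$. The case $\delta=0$ is pure privacy.

### D. Problem Definition

Let $\mathbf F=(F_1,\dots,F_n)$, and let $\mathcal G$ be the class of games satisfying the following assumptions with known $\mu,L,D$.

**Assumption 1.** Each $J_i$ is strongly convex and continuously differentiable in $x_i$, and $\mathbf F$ is $L$-Lipschitz.

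**Assumption 2 (Restricted strong monotonicity [1], [19]).** There is $\mathbf x^\star$ with $\|\mathbf x^\star\|\le D$ and $\mathbf F(\mathbf x^\star)=0$ such that
$$\langle\mathbf F(\mathbf x),\mathbf x-\mathbf x^\star\rangle\ge\mu\|\mathbf x-\mathbf x^\star\|^2\quad\text{for all }\mathbf x\in\mathbb R^n.$$

The point $\mathbf x^\star$ is the unique NE. We seek the minimax error
$$\mathcal R(Q)=\inf\ \sup_{\Gamma\in\mathcal G}\ \mathbb E\|\hat{\mathbf x}-\mathbf x^\star\|^2,$$
where the infimum is over protocols that are $(\epsilon,\delta)$-DP on $\mathcal G$ and make at most $Q$ calls per agent.

## III. PRIVATE COMPRESSED EXTRAGRADIENT ALGORITHM

All agents keep identical copies of an iterate $\mathbf x^k$ and a reference vector $\mathbf h$. Given a horizon $K$ and a final noise scale $\theta$, set
$$\eta=\frac1{3L},\qquad q=1-\frac1{12\kappa},\qquad\theta_k=\theta q^{\,k+1-K}.$$
The noise variables $\omega_i$ are drawn afresh at each use. They are either all $\mathrm{Lap}(1)$ or all standard Gaussian.

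**Algorithm 1.** Set $\mathbf x^0=\mathbf h=0$. For $k=0,\dots,K-1$, compute
$$\mathbf x^{k+1/2}=\mathbf x^k-\eta\,\mathrm{Release}(\mathbf x^k,\theta_k),\qquad\mathbf x^{k+1}=\mathbf x^k-\eta\,\mathrm{Release}(\mathbf x^{k+1/2},\theta_k).$$
Output $\mathbf x^K$. The routine $\mathrm{Release}(\mathbf x,\vartheta)$ has three steps.

1. Agent $i$ computes the integer $m_i=\mathcal C\big((F_i(\mathbf x)+\vartheta\omega_i-h_i)/\vartheta\big)$.
2. Each $m_i$ is relayed to all agents along a fixed shortest-path tree.
3. Every agent sets $\mathbf h\leftarrow\mathbf h+\vartheta\mathbf m$ and returns $\mathbf h$.

A release takes at most $\mathrm{diam}(G)$ rounds, and each link carries each $m_i$ at most once.

## IV. CONVERGENCE ANALYSIS

Let $e_k=\mathbb E\|\mathbf x^k-\mathbf x^\star\|^2$.

**Lemma 1.** For every game in $\mathcal G$, $e_{k+1}\le q^4e_k+3n\theta_k^2/(4L^2)$.

*Proof:* Write $\mathbf x=\mathbf x^k$ and $\tilde{\mathbf x}=\mathbf x^{k+1/2}$, and let $\mathbf g,\tilde{\mathbf g}$ be the two released vectors. Given its past, each is an unbiased estimate of $\mathbf F$ at its point, with mean squared error at most $V=9n\theta_k^2/4$. Expanding the square gives
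$$\|\mathbf x^{k+1}-\mathbf x^\star\|^2=\|\mathbf x-\mathbf x^\star\|^2-2\eta\langle\tilde{\mathbf g},\tilde{\mathbf x}-\mathbf x^\star\rangle-\|\mathbf x-\tilde{\mathbf x}\|^2+\eta^2\|\tilde{\mathbf g}-\mathbf g\|^2.\tag{1}$$
Put $b=\mathbb E\|\mathbf x-\tilde{\mathbf x}\|^2$. The assumptions give
$$\mathbb E\langle\tilde{\mathbf g},\tilde{\mathbf x}-\mathbf x^\star\rangle\ge\mu(e_k/2-b),\qquad\mathbb E\|\tilde{\mathbf g}-\mathbf g\|^2\le2L^2b+3V.$$
The resulting coefficient of $b$ in (1) is $2\eta\mu+2\eta^2L^2-1<0$. Finally, $1-\eta\mu\le q^4$. ∎

**Theorem 1.** Let $\mathcal E=9\kappa n\theta^2/L^2$ and $K_0=1+\lceil12\kappa\ln^+(3D/\sqrt{\mathcal E})\rceil$. For every game in $\mathcal G$ and $0\le k\le K$,
$$e_k\le q^{4k}D^2+q^{2(k-K)}\mathcal E.\tag{2}$$
If $K\ge K_0$, then $e_K\le2\mathcal E$, and each link carries $O(n\log2\kappa)$ bits per iteration in expectation.

*Proof:* We have $\sum_{j<k}q^{4(k-1-j)}\theta_j^2\le\theta_{k-1}^2/(1-q^2)\le12\kappa\theta_{k-1}^2$. Iterating Lemma 1 therefore gives (2).

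If $K\ge K_0$, then $q^{K-1}D\le\sqrt{\mathcal E}/3$. Hence $e_K\le2\mathcal E$ and $L^2e_k=O(\kappa n\theta_k^2)$. By Lipschitz continuity, both vectors released in iteration $k$ have second moment $O(\kappa n\theta_k^2)$. Since $\theta_k\mathbf m$ is the difference of consecutive values of $\mathbf h$, we get $\mathbb E\|\mathbf m\|^2=O(\kappa n)$. Jensen's inequality bounds the total code length. ∎

## V. PRIVACY ANALYSIS

**Theorem 2.** For every $K$, Algorithm 1 has the following guarantees on the class of all games.

(i) With Laplacian noise and $\theta=24\kappa\Delta/\epsilon$, it is $(\epsilon,0)$-DP, and $\mathcal E=5184\,\kappa\,n\Delta^2/(\mu^2\epsilon^2)$.

(ii) With $\delta>0$, Gaussian noise and $\theta^2=108\kappa\Delta^2\ln(1/\delta)/\epsilon^2$, it is $(\epsilon,\delta)$-DP, and $\mathcal E=972\ln(1/\delta)\,n\Delta^2/(\mu^2\epsilon^2)$.

*Proof:* Every evaluation point is a function of earlier messages. Thus $\mathcal O$ depends on $J_i$ only through $2K$ adaptive noisy evaluations, each of sensitivity $\Delta$. Rounding and relaying are post-processing.

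In case (i), composition [20] gives the budget $2\sum_k\Delta/\theta_k\le24\kappa\Delta/\theta=\epsilon$.

For (ii), we use three facts from [21]. A Gaussian evaluation with deviation $\vartheta$ is $\rho$-zero-concentrated DP with $\rho=\Delta^2/(2\vartheta^2)$. These parameters add under adaptive composition. A total of $\rho$ implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP. Here $\rho\le12\kappa\Delta^2/\theta^2=\epsilon^2/(9\ln(1/\delta))$, which suffices. ∎

**Remark 1.** The privacy model of [1] assumes $|F_i|\le M$. This is compatible with Assumption 2 only on a bounded action set, where it is the case $\Delta=2M$ of Definition 2. On a box containing the origin, one projects both updates. Then (1) holds as an inequality, so (2) and Theorem 2 are unchanged. This removes the factor $K^2$ from the error guarantee of [1].

## VI. LOWER BOUND

### A. The Hard Games

Let $d=\lfloor n/4\rfloor$, and let $T$ be a multiple of $4$ satisfying
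$$T\ge256,\qquad\kappa\ge C_1T,\qquad d\ge C_1T^2\ln(nQ),\qquad\delta\le e^{-T},\tag{3}$$
where $C_1$ is a sufficiently large absolute constant. Set
$$\alpha=2^{-16},\quad\gamma=\frac\alpha{4T},\quad\nu=\frac\alpha{16T},\quad\Lambda=\frac{36}\alpha,\quad\lambda=\frac{24\mu}\nu,\quad s=\min\Big\{\frac D{\sqrt{2nT}},\ \frac{T\Delta}{512\lambda\epsilon}\Big\}.$$
On both $\mathbb R^d$ and $\mathbb R^{2d}$, write $\langle y,w\rangle_d=y^\top w/d$ and $|y|^2=\langle y,y\rangle_d$.

Draw $u_1,\dots,u_T,u'_1,\dots,u'_T$ independently and uniformly from $\{\pm1\}^d$. For fixed $w\in[-1,1]^d$, Hoeffding's inequality gives
$$P\{|\langle w,u_j\rangle_d|>t\}\le2e^{-t^2d/2}.\tag{4}$$
Let $\mathcal N$ be the event that $|\langle u_j,u_k\rangle_d|\le\gamma$ and $|\langle u'_j,u'_k\rangle_d|\le\gamma$ for all $j\ne k$. Put $p=\sum_ju_j$, $p'=\sum_ju'_j$ and $z^\star=(p,p')$.

For $0\le k\le T$ and $y\in\mathbb R^d$, define
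$$\mathcal P_k=\{w\in[-1,1]^d:\ |\langle w,u_j\rangle_d|\le\gamma\text{ for all }j\le k\},$$
$$f_k(y)=\max_{w\in\mathcal P_k}\Big(\langle w,y\rangle_d-\tfrac12|w|^2\Big),\qquad f_{-1}=\infty.$$
The maximizer $w_k(y)$ is the projection of $y$ onto $\mathcal P_k$, and it is the gradient of $f_k$ for $\langle\cdot,\cdot\rangle_d$. We have $f_0\ge\dots\ge f_T\ge0$. Informally, $f_k(y)$ measures the distance from $y$ to the span of $u_1,\dots,u_k$.

Define weights and tests by
$$\pi_k=R_{1/16,1/8}(f_{k-1})-R_{1/16,1/8}(f_k),\qquad\varphi_k=R_{1/32,1/16}(f_{k-1})\,\big(1-R_{2\alpha,3\alpha}(f_k)\big).$$
The weights are nonnegative and sum to at most $1$. Both $\pi_k$ and $\varphi_k$ involve only $u_1,\dots,u_k$. Primed objects are built in the same way from the $u'_j$.

For $z=(y,y')\in\mathbb R^{2d}$, let
$$g_k(z)=\max\Big\{R_{0,\alpha}\big(f_k(y)-f_T(y)\big),\ \max_{k\le l\le T}\varphi'_l(y')\Big\},$$
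$$a(z)=w_T(y)-\sum_{k=0}^{T-1}\pi_k(y)\,g_k(z)\,u_{k+1}.\tag{5}$$
Define $g'_k$ and $a'$ by exchanging primed and unprimed objects. With $\chi(z)=\varphi_T(y)\varphi'_T(y')$, put
$$\Psi^\circ=(a,a'),\qquad\Psi^\bullet(z)=\mathrm{sat}(z-z^\star)-\nu z^\star,\qquad\Psi=(1-\chi)\Psi^\circ+\chi\Psi^\bullet.$$

For a diagonal $2d\times2d$ matrix $S$ with entries in $[0,1]$, let $\Phi_S(z)=\nu z+S\Psi(z)$. The game $\Gamma_S$ has actions $(\xi,\zeta)\in\mathbb R^{2d}\times\mathbb R^{2d}$, and its mapping and costs are
$$\mathbf F(\xi,\zeta)=\lambda\big(\Lambda(\xi-\zeta)+s\,\Phi_S(\zeta/s),\ \ \Lambda(\zeta-\xi)\big),\qquad J_i=\frac{F_i^2}{2\lambda\Lambda}.\tag{6}$$
Each $F_i$ is affine in $x_i$ with slope $\lambda\Lambda$. Hence $\nabla_iJ_i=F_i$, each $J_i$ is strongly convex in $x_i$, and $F_i(\mathbf x)$ determines the whole oracle answer. The remaining $n-4d$ agents have costs $\mu x_i^2/2$.

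The hard game is $\Gamma_I$. *Team A* controls the first $d$ coordinates of $\xi$, and *team B* controls the last $d$. A *query* is an oracle call by a team member, and it reveals that member's coordinate of $\Psi$ at $z=\zeta/s$. To *mute* an agent is to set its entry of $S$ to zero.

The idea behind (5) is as follows. Team A learns $u_{k+1}$ only by presenting a point that passes the test $\varphi'_k$. This requires $\Omega(d)$ bits about $u'_k$, which must come from team B, and symmetrically for team B. The NE depends on all $2T$ vectors. Privacy, however, lets a team reveal only a small multiple of $dT$ bits.

### B. Supporting Lemmas

**Lemma 2.** On $\mathcal N$, the following hold.

(i) All coordinates of $\Psi^\circ$, $\Psi^\bullet$ and $\Psi$ lie in $[-2,2]$, and $\Psi$ is $O(1)$-Lipschitz.

(ii) If $\chi(z)<1$, then $\langle\Psi^\circ(z),z-z^\star\rangle_d\ge\alpha/2$.

*Proof:* See Appendix A.

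**Lemma 3.** On $\mathcal N$, if at most one diagonal entry of $S$ differs from $1$, then $\Gamma_S\in\mathcal G$. The NE of $\Gamma_I$ has $\xi=\zeta=sz^\star$.

*Proof:* See Appendix B.

The next lemma shows that passing a test requires a constant correlation with a hidden vector.

**Lemma 4.** For $l\ge1$ and $y'\in\mathbb R^d$, let $\hat w$ be the least-norm maximizer of $\langle\cdot,y'\rangle_d$ over $\mathcal P'_{l-1}$. On $\mathcal N$, if $\varphi'_l(y')>0$, then $|\langle\hat w,u'_l\rangle_d|>1/2$.

*Proof:* The hypothesis gives $f'_l(y')<3\alpha$ and $\sigma:=\langle\hat w,y'\rangle_d\ge f'_{l-1}(y')>1/32$. Suppose that $\beta=\langle\hat w,u'_l\rangle_d$ satisfies $|\beta|\le1/2$.

On $\mathcal N$ we have $\pm u'_l\in\mathcal P'_{l-1}$, so $|\langle u'_l,y'\rangle_d|\le\sigma$. By convexity, $w=(\hat w-\beta u'_l)/(1+|\beta|)$ lies in $\mathcal P'_{l-1}$. It is orthogonal to $u'_l$, so it lies in $\mathcal P'_l$. Moreover,
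$$\langle w,y'\rangle_d\ge\sigma\,\frac{1-|\beta|}{1+|\beta|}>\frac1{96}.$$
Using $w/96$ in the definition of $f'_l$ gives $f'_l(y')\ge1/(2\cdot96^2)>3\alpha$, a contradiction. ∎

The *level* of a query $(y,y')$ by team A is the largest $l\ge1$ with $\varphi'_l(y')>0$, or $0$ if there is none. For team B, use $\varphi_l(y)$ instead. A query is a *record* if its level is positive and exceeds the levels of all earlier queries by the same team.

**Lemma 5.** Run any protocol with all of team B muted. The probability that $\mathcal N$ holds and team A has at least $T/4$ records is at most $e^{-dT/64}$. The same holds with the teams exchanged.

*Proof:* Fix the seeds and all $u_j$. The run depends on the vectors $u'_j$ only through the values $\varphi'_l(y')$ at the queries of team A.

Let $N=T/4$. Fix query numbers $t_1<\dots<t_N\le nQ$ and levels $1\le l_1<\dots<l_N\le T$, and put $t_0=l_0=0$. Consider the modified run in which team A's queries numbered in $[t_j,t_{j+1})$ are answered with $\varphi'_l$ replaced by $0$ for all $l>l_j$. If the first $N$ records of the actual run have these numbers and levels, then the two runs make the same queries through $t_N$.

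In the modified run, query $t_j$ depends only on the $u'_l$ with $l\le l_{j-1}$. Let $\hat w_j$ be the vector of Lemma 4 for this query and level $l_j$. It depends only on the $u'_l$ with $l<l_j$. Reveal $u'_1,u'_2,\dots$ in order. By (4), the probability that $|\langle\hat w_j,u'_{l_j}\rangle_d|>1/2$ for every $j$ is at most $(2e^{-d/8})^N$.

Lemma 4 and a union bound over the $t_j$ and $l_j$ now give $(2nQT\,e^{-d/8})^N$. By (3), this is at most $e^{-dN/16}$. ∎

The last lemma passes from changing one agent to changing a whole team.

**Lemma 6.** Fix a protocol and a game, and give each agent in a set $\mathcal I$ an alternative cost. Let $P_{\mathcal J}$ be the law of the run when the agents in $\mathcal J\subseteq\mathcal I$ use their alternatives, and let $P=P_\emptyset$. Suppose that
$$P\{\mathcal O\in B\}\le e^{\epsilon'}P_{\{i\}}\{\mathcal O\in B\}+\delta'$$
for all $i\in\mathcal I$ and all measurable $B$. Then every event $E$ determined by $\mathcal O$ and the seeds of the agents outside $\mathcal I$ satisfies
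$$P(E)\le(2e^{\epsilon'})^{|\mathcal I|}P_{\mathcal I}(E)+2|\mathcal I|\delta'.$$

*Proof:* See Appendix C.

### C. Main Results

**Theorem 3.** There are absolute constants $c,C>0$ with the following property. Suppose that
$$\varrho_Q:=\min\Big\{\kappa,\ \ln\frac1\delta,\ \sqrt{\frac n{\ln(nQ)}}\Big\}\ge C.$$
Consider any protocol that is $(\epsilon,\delta)$-DP on $\mathcal G$ and makes at most $Q$ calls per agent. Then there is a game in $\mathcal G$ on which, with probability at least $1/2$,
$$\|\hat{\mathbf x}-\mathbf x^\star\|^2\ge c\,\min\Big\{D^2,\ \varrho_Q\,\frac{n\Delta^2}{\mu^2\epsilon^2}\Big\}.$$

*Proof:* For large $C$ we can choose $T=\Theta(\varrho_Q)$ satisfying (3). Run the protocol on the random game $\Gamma_I$, and call this the real run.

*Step 1: Privacy limits the number of records.* Fix vectors satisfying $\mathcal N$. By Lemma 2, muting one agent changes its gradient by at most $2\lambda s\le T\Delta/(256\epsilon)$. Lower its entry of $S$ from $1$ to $0$ in $k=\lceil T/(256\epsilon)\rceil$ equal steps. Consecutive games are adjacent, and all lie in $\mathcal G$ by Lemma 3. Applying Definition 3 $k$ times gives the hypothesis of Lemma 6 with
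$$\epsilon'=T/256+1\ge k\epsilon,\qquad\delta'=\delta e^{\epsilon'}/\epsilon\ge\delta\sum_{j<k}e^{j\epsilon}.$$

Muting team B does not change the oracles of team A. The records of team A are therefore the same function of its seeds and $\mathcal O$ in both games. Apply Lemma 6 with $\mathcal I$ equal to team B, average over the vectors, and use Lemma 5. Do the same with the teams exchanged.

Let $E_1$ be the event that $\mathcal N$ holds and some team has at least $T/4$ records in the real run. Since $4d\delta/\epsilon\le\sqrt\delta\le e^{-T/2}$, we obtain
$$P(E_1)\le2(2e^{\epsilon'})^de^{-dT/64}+4d\delta'\le2e^{-d}+e^{1+T/256-T/2}\le0.1.$$

*Step 2: An ideal run.* Run the protocol with the same seeds against ideal oracles that share a counter $m$, initially $1$. While $m<T/2$, a query by team A is answered with its block of $\Psi$ replaced by
$$w_m(y)-\sum_{k=0}^m\pi_k(y)\max\Big\{R_{0,\alpha}\big(f_k(y)-f_m(y)\big),\ \max_{k\le l\le m}\varphi'_l(y')\Big\}u_{k+1}.\tag{7}$$
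The counter then increases by one if $\varphi'_m(y')>0$. Queries by team B are treated symmetrically. Once $m=T/2$, the counter stops and all later answers use $\Psi=0$.

The coefficient of $u_{m+1}$ in (7) is $-\pi_m(y)\varphi'_m(y')$, which vanishes unless the counter increases. So at any time, the ideal run has examined only vectors whose index is at most the current counter. Given the seeds and those vectors, the others remain independent and uniform.

Call a query made at counter $m<T/2$ *regular* if $w_m(y)\in\mathcal P_T$ and $w'_m(y')\in\mathcal P'_T$. Let $E_2$ be the event that $\mathcal N$ fails or some such query in the ideal run is not regular. By (4) and (3),
$$P(E_2)\le(2T^2+4nQT)\,e^{-\gamma^2d/2}\le0.1.$$

*Step 3: The two runs coincide.* At a regular query, $w_k(y)=w_m(y)$ and $f_k(y)=f_m(y)$ for all $k\ge m$, and likewise for the primed objects. Hence $\pi_k,\varphi_k,\pi'_k,\varphi'_k$ vanish for $k>m$, and $\chi=0$. The real answer then equals the ideal one, and the query has level at most $m$.

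Outside $E_2$, the runs therefore agree until the counter reaches $T/2$. A query that raises the counter from $m$ has level $m$, while all earlier queries by its team have smaller levels. It is thus a record. Reaching $T/2$ takes $T/2-1$ increases, and one team would make at least $T/4$ of them. Outside $E_1\cup E_2$ this does not happen, so the runs agree to the end.

*Step 4: The ideal run is inaccurate.* Let $s\hat y$ be the final action vector of team A in the ideal run. It is independent of the vectors $u_j$ with $j>M:=T/2$. Condition on all other randomness, and write $p-\hat y=b+\sum_{j>M}u_j$ with $b$ fixed.

The coordinates are independent. So $|p-\hat y|^2$ has mean $M+|b|^2$ and variance at most
$$\frac{2M^2+4M|b|^2}d\le\frac{2(M+|b|^2)^2}d.$$
By Chebyshev's inequality, the event $E_3=\{|p-\hat y|^2<T/4\}$ has probability at most $8/d\le0.1$.

Outside $E_1\cup E_2\cup E_3$, the event $\mathcal N$ holds and the real run has squared error at least $s^2dT/4$. By averaging, some choice of vectors satisfying $\mathcal N$ has this error with probability at least $1/2$. Since $T/\lambda=\alpha/(384\mu)$, the quantity $s^2dT/4$ has the claimed order. ∎

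**Corollary 1.** Let $\varrho=\min\{\kappa,\ln(1/\delta)\}\ge C$, and let $K_0$ correspond to the better option in Theorem 2. If $2K_0\le Q\le n^{-1}e^{n/\varrho^2}$, then
$$\mathcal R(Q)=\Theta\Big(\min\Big\{D^2,\ \varrho\,\frac{n\Delta^2}{\mu^2\epsilon^2}\Big\}\Big).$$

*Proof:* For the upper bound, use Theorems 1 and 2 or output $0$, whichever is better. The bound on $Q$ gives $\varrho_Q=\varrho$, so Theorem 3 gives the lower bound. ∎

**Remark 2.** Algorithm 1 reaches the optimal order after $K_0$ iterations, which is $\kappa$ times a logarithm. Increasing the number of oracle calls to nearly $e^{n/\varrho^2}$ improves the worst-case error by at most a constant factor. The same is true of removing compression, correlating the noise over time, or using the compressor itself as the source of privacy.

**Remark 3.** The factor $\kappa$ is a nonlinear effect. Suppose that $\mathbf F$ is affine, and let $\mathbf e_j$ be the unit vectors. Agent $i$ can release $F_i(0)+\mathrm{Lap}(2\Delta/\epsilon)$ and $F_i(t\mathbf e_j)+\mathrm{Lap}(2n\Delta/\epsilon)$ for $j\le n$, which is $(\epsilon,0)$-DP. As $t\to\infty$, these values recover the matrix of $\mathbf F$. Solving the estimated system and projecting onto the ball of radius $D$ gives a limiting mean squared error of at most $8n\Delta^2/(\mu^2\epsilon^2)$. Quadratic test games therefore cannot exhibit the worst-case price of privacy.

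## VII. CONCLUSION AND FUTURE WORK

We determined, up to absolute constants, the minimax error of differentially private NE seeking in large restricted strongly monotone games. It exceeds $n\Delta^2/(\mu^2\epsilon^2)$ by the factor $\min\{\kappa,\ln(1/\delta)\}$, and a compressed algorithm attains it at a linear rate. We have not optimized the constants, which are very large in the lower bound.

Three questions remain open. First, our hard games use the restricted form of Assumption 2, and we do not know whether the factor $\kappa$ is necessary for strongly monotone games. Second, the lower bound does not cover agents that can inspect a complete description of their costs. Third, the two bounds do not match when $n$ is much smaller than $\varrho^2\ln(nQ)$.

## APPENDIX

### A. Proof of Lemma 2

*Boundedness:* The bounds follow from $\|w_T\|_\infty\le1$, $\sum_k\pi_k\le1$ and $\nu\|z^\star\|_\infty\le\nu T\le1$.

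*Lipschitz continuity:* For $0\le k\le T$, both $f_k$ and $w_k$ are $1$-Lipschitz for $|\cdot|$. Hence $\varphi_k$, $g_k$ and $\chi$ are $O(1)$-Lipschitz, and they take values in $[0,1]$.

We next control all the weights together. Since $w_k\in\mathcal P_{k-1}$, strong concavity of the objective defining $f_{k-1}$ gives
$$|w_{k-1}-w_k|^2\le2(f_{k-1}-f_k).\tag{8}$$
Move $y$ along a line with direction $e$, where $|e|=1$. Almost everywhere on the line, the derivative of $R_{1/16,1/8}(f_k)$ is $16\langle w_k,e\rangle_d$ if $1/16<f_k<1/8$, and is zero otherwise. The indices of the first kind form an interval $[k_0,k_1]$. If it is empty, all derivatives $\dot\pi_k$ vanish. Otherwise (8) telescopes, and
$$\sum_k\dot\pi_k^2\le256\Big(2+\sum_{k_0<k\le k_1}|w_{k-1}-w_k|^2\Big)\le256\big(2+\tfrac18\big)<24^2.$$
Thus $y\mapsto(\pi_k(y))_k$ is $24$-Lipschitz into Euclidean space.

On $\mathcal N$, the Gram matrix of the $u_j$ for $\langle\cdot,\cdot\rangle_d$ has norm at most $1+\gamma T\le2$. Between two points $z$ and $\tilde z$, the sum in (5) therefore changes by at most
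$$24\sqrt2\,|y-\tilde y|+\max_k|g_k(z)-g_k(\tilde z)|=O(|z-\tilde z|).$$
So $\Psi^\circ$ is bounded and $O(1)$-Lipschitz. The same holds for $\Psi^\bullet$ and $\chi$, and hence for $\Psi$.

*Drift:* Let $k<T$ and $\pi_k(y)>0$, so that $f_k(y)<1/8$. Since $u_{k+1}/2\in\mathcal P_k$, we get $\langle u_{k+1},y\rangle_d\le2f_k(y)+1/4<1/2$. Also $\langle u_{k+1},p\rangle_d\ge1-\gamma T\ge3/4$.

Moreover, $\langle w_T(y),y\rangle_d\ge f_T(y)$ and $|\langle w_T(y),p\rangle_d|\le\gamma T=\alpha/4$. Adding the primed counterparts gives
$$\langle\Psi^\circ(z),z-z^\star\rangle_d\ge f_T(y)+f'_T(y')+\frac14\sum_{j<T}\big(\pi_jg_j+\pi'_jg'_j\big)-\frac\alpha2.\tag{9}$$
This proves (ii) if $f_T(y)\ge\alpha$ or $f'_T(y')\ge\alpha$. Assume that both are below $\alpha$.

Let $k$ be the least index with $f_k(y)\le1/16$. Then $\sum_{j\le k}\pi_j=1$. For $j<k$ we have $f_j(y)-f_T(y)\ge\alpha$, so $g_j=1$. By (9), it is enough to show that $k<T$ and $g_k=1$. Both hold if $f_k(y)\ge2\alpha$. Otherwise $\varphi_k(y)=1$.

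Apply the same argument to $y'$, with least index $l$. We may then assume that $\varphi_k(y)=\varphi'_l(y')=1$, and by symmetry that $k\le l$. This gives $g_k=1$. If $k=T$, then $l=T$ and $\chi(z)=1$, which is excluded. Hence $k<T$. ∎

### B. Proof of Lemma 3

Suppose that $S_{ii}=t\in[0,1]$ and all other diagonal entries equal $1$. Put $\Phi^\circ=\nu z+S\Psi^\circ$ and $\Phi^\bullet=\nu z+S\Psi^\bullet$, so that $\Phi_S=(1-\chi)\Phi^\circ+\chi\Phi^\bullet$.

Each coordinate of $\Phi^\bullet$ depends only on the same coordinate of $z$, with slopes in $[\nu,2]$. So $\Phi^\bullet$ has a unique zero $\bar z$, and $\bar z_j=z^\star_j$ for $j\ne i$. The $i$th coordinate of $\Phi^\bullet$ equals $-t(\mathrm{sat}(z^\star_i)+\nu z^\star_i)$ at $0$ and $(1-t)\nu z^\star_i$ at $z^\star_i$. Hence $\bar z_i$ lies between $0$ and $z^\star_i$. It follows that $|\bar z_i-z^\star_i|\le T$ and $|\bar z|^2\le|z^\star|^2\le4T$. If $t=1$, then $\bar z=z^\star$.

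*A restricted inequality for $\Phi_S$:* With $r=|z-\bar z|$, we claim that
$$\langle\Phi_S(z),z-\bar z\rangle_d\ge\frac\nu8r^2+\frac1{2\Lambda}|\Phi_S(z)|^2.\tag{10}$$
By convexity of $|\cdot|^2$, it suffices to prove (10) for $\Phi^\bullet$ everywhere and for $\Phi^\circ$ where $\chi<1$. The slope bounds give $\langle\Phi^\bullet,z-\bar z\rangle_d\ge\max\{\nu r^2,|\Phi^\bullet|^2/2\}$, which settles the first case.

For the second case, note that
$$\langle S\Psi^\circ,z-\bar z\rangle_d=\langle\Psi^\circ,z-z^\star\rangle_d+\frac{\Psi^\circ_i}d\big[(t-1)(z_i-\bar z_i)+z^\star_i-\bar z_i\big].$$
By Lemma 2, this is at least $\alpha/2-2r/\sqrt d-2T/d$. We also have
$$\frac{2r}{\sqrt d}\le\frac{\nu r^2}4+\frac4{\nu d},\qquad\nu\langle z,z-\bar z\rangle_d\ge\frac\nu2\big(r^2-|\bar z|^2\big)\ge\frac{\nu r^2}2-\frac\alpha8.$$
Condition (3) gives $4/(\nu d)+2T/d\le\alpha/8$. Therefore
$$\langle\Phi^\circ,z-\bar z\rangle_d\ge\frac\alpha4+\frac{\nu r^2}4.$$
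On the other hand, $|\Phi^\circ|\le\nu r+\nu|\bar z|+2\sqrt2\le\nu r+3$, so $|\Phi^\circ|^2/(2\Lambda)\le\alpha/4+\nu r^2/8$. This proves (10). Taking $z=\bar z$ in (10) gives $\Phi_S(\bar z)=0$.

*The game:* The extra $n-4d$ agents are decoupled and satisfy both assumptions with equilibrium action $0$, so we omit them. Let $\bar{\mathbf x}=(s\bar z,s\bar z)$, $z=\zeta/s$ and $e=(\xi-\zeta)/s$. Then $\mathbf F(\bar{\mathbf x})=0$. By (6), (10) and Young's inequality,
$$\begin{aligned}\langle\mathbf F(\mathbf x),\mathbf x-\bar{\mathbf x}\rangle&=\lambda s^2d\,\big(\Lambda|e|^2+\langle\Phi_S(z),e\rangle_d+\langle\Phi_S(z),z-\bar z\rangle_d\big)\\&\ge\lambda s^2d\,\Big(\frac\Lambda2|e|^2+\frac\nu8r^2\Big).\end{aligned}$$
Since $\|\mathbf x-\bar{\mathbf x}\|^2\le s^2d\,(2|e|^2+3r^2)$ and $\lambda\nu/24=\mu$, the inequality in Assumption 2 holds. Also $\|\bar{\mathbf x}\|^2\le8s^2dT\le D^2$. Finally, Lemma 2 shows that $\mathbf F$ has Lipschitz constant $O(\lambda)=O(\mu T)$, which is at most $L$ by (3). ∎

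### C. Proof of Lemma 6

Let $b_i\in\{0,1\}$ indicate whether agent $i$ uses its alternative cost, and let $\sigma_i$ be its seed. We claim that the joint law of the transcript and the seeds has the form
$$m(do)\prod_{i=1}^np_i^{b_i}(o)\,H_i^{b_i}(d\sigma_i\mid o).\tag{11}$$
Here the measure $m$ does not depend on the $b_i$, the $p_i^b$ are nonnegative functions, and the $H_i^b$ are probability kernels.

This holds before the first slot because the seeds are independent. Suppose that it holds and agent $i$ speaks next. Its message $v$ is a function of $(b_i,\sigma_i,o)$. Under $H_i^b(\cdot\mid o)$, disintegrate the law of $(v,\sigma_i)$ as $N^b(dv\mid o)\,H_i^b(d\sigma_i\mid o,v)$. Extend $m$ by the kernel $(N^0+N^1)/2$, and multiply $p_i^b$ by the density of $N^b$ with respect to this kernel. The other factors are unchanged, so (11) follows by induction.

For $i\in\mathcal I$, let $B_i=\{o:\ p_i^0(o)>2e^{\epsilon'}p_i^1(o)\}$. By the hypothesis and (11),
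$$P(B_i)\le e^{\epsilon'}P_{\{i\}}(B_i)+\delta'\le\tfrac12P(B_i)+\delta',$$
so $P(B_i)\le2\delta'$. Outside $\bigcup_iB_i$, the density of the transcript under $P$ is at most $(2e^{\epsilon'})^{|\mathcal I|}$ times its density under $P_{\mathcal I}$.

By (11), the conditional probability of $E$ given the transcript involves only the kernels of the agents outside $\mathcal I$. It is therefore the same under $P$ and $P_{\mathcal I}$. Integrating over the transcript completes the proof. ∎
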